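# Perfect Shaping Codes for Finite-State Channels with Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaping codes for a noiseless finite-state channel with cost approach the minimum cost per source symbol as their block length grows. We ask when a lossless finite-state encoder attains this minimum exactly, and we call such an encoder perfect. For every irreducible channel of positive finite capacity and every finite-alphabet i.i.d. source, we show that a perfect encoder exists if and only if a distinguished factor of a polynomial attached to the source divides a determinant attached to the channel. The encoder can then be chosen to have bounded excess cost on every input and a decoding delay with an exponential tail. The proof extends the positive eigenvector theorem of Marcus and Tuncel from fixed-rate to variable-length coding. When the edge costs are rationally independent, some source has a perfect encoder exactly when the graph has no two vertex-disjoint cycles. We also settle the case of integer costs, and we list the $(d,k)$ constraints for which some binary source has a perfect encoder.

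## I. Introduction

A shaping code converts source data into channel sequences of low cost. For a finite-state channel with capacity $S^\star$ bits per unit cost [3] and an i.i.d. source $X$, Liu, Li, Huang and Siegel [1], building on [2], showed that the least cost per source symbol is $T_{\min}=H(X)/S^\star$. Their generalized Varn codes, preceded by compression, reach this value in the limit of large codebooks. In this paper we determine when no limit is needed.

Several exact constructions are known. For unit costs and a uniform source, state splitting [4] reaches capacity when the Perron root of the graph equals the alphabet size. Bit stuffing [5] encodes a suitably biased binary source into the $(d,k)$ constraint at capacity when $k=d+1$ or $k=\infty$. Bit flipping [6] adds the case $(2,4)$, and symbol sliding [7] adds $k=2d+1$.

The closest general results come from symbolic dynamics and concern codes that emit one symbol per input symbol. Parry [8] showed that entropy classifies irreducible shifts of finite type up to finite equivalence. For Markov chains, Tuncel's beta function [9] is an invariant, but not a complete one [10]. Marcus and Tuncel [11] proved that it is complete when one of the two chains is i.i.d. Their key step is the existence of an eigenvector whose entries are polynomials with nonnegative coefficients. They later characterized right-closing maps onto i.i.d. processes [12]. These results do not cover shaping codes, whose codeword lengths vary and whose expansion factor may be irrational.

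We give a necessary and sufficient condition for the variable-length problem with arbitrary real costs. We allow all lossless finite-state encoders. This class contains the prefix-free codes of [1] and obeys the same bound $T_{\min}$. Necessity therefore applies to the codes of [1], while sufficiency needs the larger class. For example, the flash memory channel of [1] has a perfect code of block length one for a certain four-letter source, although no prefix-free code is perfect for that source.

In Section II, we define perfect encoders and attach polynomials to the source and the channel. In Section III, we derive a divisibility condition that is necessary for a perfect encoder to exist. In Section IV, we show that this condition produces a positive polynomial eigenvector, which is the main step. In Section V, we turn the eigenvector into an encoder and state the characterization. In Section VI, we apply it to rationally independent costs, integer costs and $(d,k)$ constraints.

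## II. Costly Channels and Lossless Encoders

### A. Perfect encoders

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a finite irreducible directed graph with edge costs $w(e)\ge0$. Loops and parallel edges are allowed. We assume throughout that $\mathcal H$ is not a single cycle and has no cycle of cost 0. Let $\lambda(S)$ be the Perron root of the matrix with entries $\sum_{e:i\to j}2^{-Sw(e)}$. The capacity $S^\star\in(0,\infty)$ is defined by $\lambda(S^\star)=1$.

The *weight* of an edge is $a(e)=2^{-S^\star w(e)}$, and the weight $a(y)$ of a path is the product over its edges. If $(b_i)$ is the right Perron eigenvector of the weight matrix, then $Q(e)=a(e)b_j/b_i$ for $e:i\to j$ defines the maxentropic Markov chain. The ratio $Q(y)/a(y)$ is bounded above and below, and it equals 1 on closed paths. Every cycle meets a vertex with at least two outgoing edges, so it has weight less than 1. Hence path weights tend to 0 uniformly as the length grows.

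The source is i.i.d. on a finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$ and all $P(x)>0$.

An *encoder* has finitely many states, one of them initial, and each state is attached to a vertex. On reading a letter, it moves to a new state and emits a path between the two corresponding vertices. The path may be empty. The encoder is *lossless* if the first state, the last state and the emitted path determine the input word. A code $\mathcal V\times\mathcal X^q\to\mathcal E^*$ with prefix-free subcodebooks is a lossless encoder whose state holds the vertex and the unfinished block.

Let $Y_n$ be the output for the first $n$ source letters. The *total cost* is the limit of the expected cost of $Y_n$ divided by $n$. A lossless encoder is *perfect* if its total cost is $T_{\min}$, that is, if

$$\lim_{n\to\infty}\frac1n\,\mathbb E[-\log_2a(Y_n)]=H(X).\tag{1}$$

**Example 1.** The flash memory channel of [1] has vertices $00,01,10,11$, and the patterns $000,001,\dots,111$ cost $1,2,4,4,2,3,4,4$. The number $\theta=2^{-S^\star}\approx0.7655$ is a root of $(1-z)(1-z^4)-z^7$. Multiplying by $1+z+z^2$ gives $\theta^3+\theta^4+\theta^8+\theta^9=1$. Consider the following source and code.

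| Letter | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| Probability | $\theta^3$ | $\theta^4$ | $\theta^8$ | $\theta^9$ |
| Codeword after a 0 | 000 | 1 | 100 | 1000 |
| Codeword after a 1 | 0 | 1 | 100 | 1000 |

The code is uniquely decodable, because the length modulo 3 of a nonempty run of zeros after a 1 identifies the letter that produced the 1. Put $\varphi(00)=0$, $\varphi(10)=1$ and $\varphi(01)=\varphi(11)=2$. A letter of probability $\theta^n$ that leads from vertex $i$ to vertex $j$ costs $n+\varphi(i)-\varphi(j)$. Hence the code is perfect.

No prefix-free code is perfect for this source, at any block length. By the Kraft and Gibbs inequalities, a subcodebook at a recurrent vertex would be complete, and its $Q$-probabilities would equal the source probabilities. It would thus contain an all-zero word and an all-one word. Since $b_{00}=1$, $b_{10}=\theta$ and $b_{01}=b_{11}=(1-\theta)/\theta^2$, comparing these two words would make $1-\theta$ an integer power of $\theta$. But $\theta^6<1-\theta<\theta^5$.

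### B. Source and channel polynomials

The numbers $a(e)$ and $P(x)$ generate a free abelian multiplicative group $\Gamma$. Fix a basis $\gamma=(\gamma_1,\dots,\gamma_m)$. As in [10], [11], represent $c=\gamma^k\in\Gamma$ by the monomial $[c]=z^k$ in $R=\mathbb Q[z_1^{\pm1},\dots,z_m^{\pm1}]$. Define

$$M_{ij}=\sum_{e:i\to j}[a(e)],\qquad p=\sum_x[P(x)],\qquad \pi=1-p,$$

and let $Z=\{z>0:p(z)=1\}$. Here $z>0$ means that all coordinates are positive. Note that $\gamma\in Z$. We write $z\tau^\omega=(z_1\tau^{\omega_1},\dots,z_m\tau^{\omega_m})$, and $\lambda(M(z))$ denotes the Perron root of $M(z)$.

Since all $P(x)<1$, some integer vector $\omega^\circ$ satisfies $\omega^\circ\cdot k>0$ for every exponent $k$ of $p$. Along each curve $\tau\mapsto z\tau^{\omega^\circ}$, the function $p$ increases from 0 to $\infty$ with positive derivative. Thus $Z$ meets each such curve once. It is a connected real-analytic hypersurface on which $\nabla\pi\ne0$.

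The analytic functions on $Z$ form an integral domain, so exactly one irreducible factor $F\in R$ of $\pi$ vanishes on $Z$. We call it the *principal factor*. Coprime polynomials cannot share a zero set of dimension $m-1$. Therefore a polynomial in $R$ vanishes on $Z$ if and only if $F$ divides it.

## III. A Necessary Condition

The following lemma is a variable-length analogue of the invariance of the beta function [9].

**Lemma 1.** *Every lossless encoder has total cost at least $T_{\min}$. If a perfect encoder exists, then each $P(x)$ has a positive integer power that is the weight of a closed path, and for all $z>0$,*

$$\lambda(M(z))<1\iff p(z)<1.\tag{2}$$

*Proof.* The limit in (1) is an average over the closed irreducible classes of states that can be reached from the initial state. Fix one such class, and a state $\sigma_0$ in it attached to a vertex $i$. Let $y(\sigma,x)$ be the path emitted from $\sigma$ on reading $x$. Let $B_{\sigma\sigma'}$ be the sum of $[a(y(\sigma,x))]$ over the letters leading from $\sigma$ to $\sigma'$. Losslessness gives

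$$\sum_n\big(B(z)^n\big)_{\sigma_0\sigma_0}\le\sum_n\big(M(z)^n\big)_{ii}.\tag{3}$$

Each side is finite exactly when its matrix has Perron root less than 1. For $s>1$, the matrix $M(\gamma_1^s,\dots,\gamma_m^s)$ is similar to the matrix formed from the numbers $Q(e)^s$, so its Perron root is less than 1. Letting $s\downarrow1$ shows that $\lambda_B:=\lambda(B(\gamma))\le1$.

Let $(c_\sigma)$ be the right Perron eigenvector of $B(\gamma)$. Then

$$P_\sigma(x)=\frac{a(y(\sigma,x))\,c_{\sigma'}}{\lambda_B\,c_\sigma}$$

is a probability distribution on $\mathcal X$, where $\sigma'$ is the next state. If $\mu$ is the stationary distribution of the class, the limit in (1) for this class is

$$H(X)+\sum_\sigma\mu(\sigma)D(P\|P_\sigma)-\log_2\lambda_B\ \ge\ H(X).$$

Now suppose that the encoder is perfect. Then $\lambda_B=1$ and $P_\sigma=P$ for all $\sigma$. On every closed path in the class, the weight of the output therefore equals the probability of the input. Feeding one letter until a state repeats proves the claim about $P(x)$.

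It also follows that the left side of (3) is unchanged when each output weight is replaced by the input probability. The resulting matrix has row sums $p(z)$. So the left side of (3) is finite exactly when $p(z)<1$, which proves the forward implication in (2).

For the converse, we first show that every path $y_0$ of $\mathcal H$ occurs inside some output of the class. Otherwise the left side of (3) at $z=\gamma$ would be at most the expected number of visits of the chain $Q$ to $i$ before it first completes $y_0$. This number is finite, contradicting $\lambda_B=1$.

Thus each closed path $y$ at $i$ occurs inside an output. Trim the input and extend it to a closed encoder path at $\sigma_0$. Its output is $y'yy''$, where $y'$ and $y''$ have bounded length. This assignment is bounded-to-one. Hence the right side of (3) is at most $C(z)$ times the left side, for some finite $C(z)$. ∎

**Lemma 2.** *Condition (2) implies that $F$ divides $\det(I-M)$. This divisibility implies that $\lambda(M(z))=1$ on $Z$.*

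*Proof.* Each point of $Z$ is a limit of points with $p<1$. So (2) gives $\lambda(M(z))=1$ on $Z$, and the determinant vanishes there.

Now assume that the determinant vanishes on $Z$. The set $\{z\in Z:\lambda(M(z))=1\}$ is closed and contains $\gamma$. It is also open: the Perron root is simple, so nearby matrices have only one eigenvalue near 1. Since $Z$ is connected, the set is all of $Z$. ∎

## IV. Positive Polynomial Eigenvectors

If $\lambda(M(z))=1$ on $Z$, a column of the adjugate of $I-M$ is a polynomial eigenvector on $Z$. To build an encoder, we need one with nonnegative coefficients. In this section, $M$ may be any irreducible matrix over $\mathbb Z_{\ge0}[z^{\pm1}]$, and $p$ may be any nonzero element of $\mathbb Z_{\ge0}[z^{\pm1}]$ for which $\omega^\circ$ exists.

### A. Expansions at infinity

Let $R_+$ be the set of nonzero elements of $R$ with nonnegative coefficients. A function on $Z$ is *subtraction-free* if it is a ratio of two elements of $R_+$.

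For $0\ne g\in R$ and $\omega\in\mathbb Z^m$, let $\operatorname{ord}_\omega g$ be the minimum of $\omega\cdot k$ over the exponents $k$ of $g$. Let $g_\omega$ be the sum of the terms that attain the minimum. Call $g$ *face-positive* if $g_\omega(r)>0$ for all $r>0$ and all $\omega$, including $\omega=0$. We use the following result.

**Handelman's theorem** [13], [14]. *If $g$ is face-positive, then $hg\in R_+$ for some $h\in R_+$.*

The theorem is usually stated over $\mathbb R$. For a fixed support, the conditions on $h$ are rational linear inequalities, so $h$ can be taken rational.

Let $K$ be the cone of real vectors $\omega$ with $\omega\cdot k\ge0$ for all exponents $k$ of $p$. An integer vector $\omega$ is *critical* if $\operatorname{ord}_\omega p=0$. The critical vectors are the integer points on the boundary of $K$, and they include 0. If $\omega$ is not critical, then $\pi_\omega$ is $1$ or $-p_\omega$, and it has no positive zero. If $\omega$ is critical, then $\pi_\omega=1-p_\omega$. Its positive zero set $Z_\omega$ is a connected analytic hypersurface, as in Section II-B.

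Let $\omega$ be critical and $r\in Z_\omega$. By the implicit function theorem, the equation $p(r\varepsilon^\omega\tau^{\omega^\circ})=1$ has an analytic solution $\tau(r,\varepsilon)$ near $\varepsilon=0$, with $\tau(r,0)=1$. For small $\varepsilon>0$, put

$$z(r,\varepsilon)=r\,\varepsilon^\omega\,\tau(r,\varepsilon)^{\omega^\circ}\in Z.$$

Substitution expands each nonzero $g\in R$ as a Laurent series in $\varepsilon$, with coefficients analytic on $Z_\omega$:

$$g(z(r,\varepsilon))=\varepsilon^{\operatorname{ord}_\omega g}\big(g_\omega(r)+O(\varepsilon)\big).\tag{4}$$

For fixed $\varepsilon$, the map $r\mapsto z(r,\varepsilon)$ is open. So the series is zero exactly when $F\mid g$, and the expansion extends to rational functions on $Z$.

Write $\nu_\omega(g)$ for the order of the series and $\operatorname{lc}_\omega(g)$ for its leading coefficient. By (4), $\nu_\omega(g)\ge\operatorname{ord}_\omega g$. Equality holds unless $g_\omega$ vanishes identically on $Z_\omega$, and in the case of equality $\operatorname{lc}_\omega(g)=g_\omega$ on $Z_\omega$.

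**Lemma 3.** *For critical $\omega$, there is a factorization $\pi_\omega=F^{(\omega)}h^{(\omega)}$ in which $F^{(\omega)}$ generates the ideal of $Z_\omega$ and $h^{(\omega)}$ is face-positive. Both factors have $\operatorname{ord}_{\omega'}=0$ for all $\omega'\in K$.*

*Proof.* Let $F^{(\omega)}$ be the principal factor of $1-p_\omega$, and let $h$ be its cofactor. Suppose that $h_{\omega'}(r)=0$ for some $\omega'\in\mathbb Z^m$ and $r>0$. Then $(1-p_\omega)_{\omega'}(r)=0$, so $\omega'$ is critical for $p_\omega$. Apply (4) with $p_\omega$ in place of $p$ and with $g=F^{(\omega)}$. The left side vanishes, so $(F^{(\omega)})_{\omega'}(r)=0$. Both factors of $1-(p_\omega)_{\omega'}$ then vanish at $r$. This is impossible, because its gradient there is nonzero.

Choose the sign so that $h>0$ on the positive orthant. Each $h_{\omega'}$ is then nonnegative and has no zero there, so $h$ is face-positive.

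The $\omega^\circ$-initial forms of the two factors multiply to 1. After rescaling by monomials, both factors therefore have nonzero constant terms. For $\omega'\in K$, their orders are then at most 0 and sum to 0. ∎

**Lemma 4.** *Suppose that $F\nmid g$. The boundary of $K$ is a finite union of rational polyhedral cones, on each of which $\nu_\omega(g)$ is linear in $\omega$.*

*Proof.* Fix a facet $K'$ of $K$. The exponents of $p$ orthogonal to $K'$ lie on one ray. After a unimodular change of variables, $\omega_1=0$ on $K'$ and

$$p=p_0(z_1)+\sum_l z_1^{n_l}t_l,$$

where the $t_l=z^{k_l}$ are monomials in $z_2,\dots,z_m$. We have $\omega\cdot k_l\ge0$ on $K'$, with strict inequality in its relative interior. So all the $t_l$ can be made small at once.

Treat the $t_l$ as independent variables. Near the positive root of $p_0=1$, the equation $p=1$ is solved by a convergent power series $z_1=\zeta(t_1,t_2,\dots)$. On this piece of $Z$ we obtain an absolutely convergent expansion

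$$g=\sum_{k\in E}c_kz^k,\qquad c_k\ne0,$$

in the variables $z_2,\dots,z_m$. The set $E$ lies in finitely many translates of the monoid generated by the $k_l$.

Let $\omega\in K'$ be an integer vector. Take $r\in Z_\omega$ with all $t_l(r)$ small and $r_1$ near that root. The coordinates $(r_2,\dots,r_m)$ of such points fill an open set, and $z(r,\varepsilon)$ lies in the same piece of $Z$ for small $\varepsilon$. The terms that minimize $\omega\cdot k$ form a nonzero convergent Laurent series in these coordinates. Hence $\nu_\omega(g)=\min_{k\in E}\omega\cdot k$. By Dickson's lemma, the minimum can be restricted to one finite subset of $E$ for all $\omega\in K'$. ∎

### B. A positivity criterion

**Lemma 5.** *Let $g\in R$ with $F\nmid g$. If $\operatorname{lc}_\omega(g)>0$ everywhere on $Z_\omega$ for every critical $\omega$, then $g$ is subtraction-free on $Z$.*

*Proof.* We first modify $g$ so that no cancellation occurs in (4). Choose finitely many integer generators for the cones of Lemma 4. Suppose that $\operatorname{ord}_\omega g<\nu_\omega(g)$ for one of these generators. Then $g_\omega=\kappa F^{(\omega)}$ for some $\kappa\in R$. Replace $g$ by

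$$h^{(\omega)}g-\kappa\pi .$$

On $Z$, this multiplies $g$ by $h^{(\omega)}$, which is subtraction-free by Handelman's theorem. By Lemma 3, the hypothesis and all the numbers $\nu_{\omega'}(g)$ are preserved.

For $\omega'\in K$ we have $\operatorname{ord}_{\omega'}\kappa=\operatorname{ord}_{\omega'}g_\omega\ge\operatorname{ord}_{\omega'}g$, so $\operatorname{ord}_{\omega'}g$ does not decrease. The order for $\omega$ itself increases, since $h^{(\omega)}$ and $\kappa$ are $\omega$-homogeneous and $h^{(\omega)}g_\omega=\kappa\pi_\omega$.

After finitely many steps, $\operatorname{ord}_\omega g=\nu_\omega(g)$ at every generator. On each cone, $\operatorname{ord}_\omega g$ is concave and is bounded above by the linear function $\nu_\omega(g)$. So equality holds for all critical $\omega$, and

$$g_\omega>0\ \text{ on }Z_\omega\quad\text{for every critical }\omega.\tag{5}$$

Let $\bar g\in R_+$ be obtained from $g$ by taking absolute values of the coefficients. We claim that for some integer $N\ge1$,

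$$G:=(1+p)^2g+N\bar g\,\pi^2\ \ge\ \tfrac1N(1+p)^2\bar g\quad\text{for all }z>0.\tag{6}$$

Otherwise there are points $z_N>0$ along which $\pi/(1+p)\to0$ and $\limsup g/\bar g\le0$. Pass to a subsequence on which $z_N^{k-k'}$ converges in $[0,\infty]$ for all exponents $k,k'$ occurring in $g$ or $\pi$.

Let $L$ be the span of the differences $k-k'$ with a finite positive limit. As a linear form on $L$, $\log z_N$ converges to $\log r$ for some $r>0$. No nontrivial nonnegative combination of the differences with limit 0 lies in $L$. By Gordan's theorem, some integer vector $\omega\perp L$ is positive on all of those differences. It follows that

$$\frac{\pi}{1+p}\to\frac{\pi_\omega(r)}{(1+p)_\omega(r)},\qquad \frac g{\bar g}\to\frac{g_\omega(r)}{\bar g_\omega(r)}.$$

So $\omega$ is critical, $r\in Z_\omega$ and $g_\omega(r)\le0$. This contradicts (5) and proves (6).

Every exponent of $G$ is an exponent of $(1+p)^2\bar g$. Putting $z=r\varepsilon^\omega$ in (6) and letting $\varepsilon\to0$ therefore shows that $G$ is face-positive. On $Z$ we have $g=G/4$, and Handelman's theorem finishes the proof. ∎

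### C. The eigenvector theorem

**Theorem 6.** *If $\lambda(M(z))=1$ on $Z$, then there are vectors $\rho$ and $\eta$ over $\mathbb Z[z^{\pm1}]$, with every $\rho_i\in R_+$, such that*

$$M\rho-\rho=\pi\eta.\tag{7}$$

*Proof.* Number the vertices $1,\dots,n$ and eliminate them in order. Put $M^{(0)}=M$. For $1\le l<n$ and $i,j>l$, put

$$G_l=\frac1{1-M^{(l-1)}_{ll}},\qquad M^{(l)}_{ij}=M^{(l-1)}_{ij}+M^{(l-1)}_{il}\,G_l\,M^{(l-1)}_{lj}.\tag{8}$$

For $z\in Z$, the matrix $M(z)$ is diagonally similar to an irreducible stochastic matrix. Then $M^{(l)}(z)$ corresponds to that chain observed on $\{l+1,\dots,n\}$. Hence, on $Z$, each $M^{(l)}$ is irreducible, each $G_l$ is finite and positive, and

$$M^{(n-1)}_{nn}=1.\tag{9}$$

We show that the expansion of $G_l$ has no poles, because a pole would survive the elimination and contradict (9).

Fix a critical $\omega$ and a point $r\in Z_\omega$. Let $\mathcal O$ be the ring of germs at $r$ of analytic functions on $Z_\omega$. Consider formal Laurent series in $\varepsilon$ over its fraction field. A nonzero series is:

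- *regular* if all its coefficients lie in $\mathcal O$ and its leading coefficient is positive at $r$;
- *singular* if its leading coefficient tends to $+\infty$ at $r$, meaning that it exceeds any given bound on a dense open subset of some neighborhood of $r$.

Each of these two classes is closed under sums and products. A regular series times a singular series is singular.

Let $\mathcal C$ be the set of series $s+t$, where $s$ is regular or zero and $t$ is singular or zero. Call such a series *tainted* if $t\ne0$. Equivalently, one of its coefficients lies outside $\mathcal O$. The set $\mathcal C$ is closed under sums and products. A sum or product of nonzero members is tainted whenever one of them is.

Next suppose that $s+t\in\mathcal C$ is the expansion of $M^{(l-1)}_{ll}$. Since $G_l>0$ on $Z$, the leading coefficient of $1-s-t$ is nonnegative wherever it is defined. If $t\ne0$, then $t$ has larger order than $1-s$, since otherwise that coefficient would tend to $-\infty$. In every case, then, $1-s-t$ and $1-s$ have the same leading coefficient $\alpha\in\mathcal O$, and $\alpha\ge0$ near $r$.

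If $\alpha(r)=0$, then $G_l$ is singular. If $\alpha(r)>0$, then

$$G_l=\frac1{1-s}+\frac{t}{(1-s)(1-s-t)},$$

where the first term is regular and the second is singular unless $t=0$. Thus $G_l\in\mathcal C$, and $G_l$ is tainted if $M^{(l-1)}_{ll}$ is.

The nonzero entries of $M$ are regular by (4). By induction, all quantities in (8) lie in $\mathcal C$. By irreducibility, $G_l$ and every nonzero entry of $M^{(l-1)}$ enter into some entry of $M^{(l)}$, the entry $M^{(l-1)}_{ll}$ doing so through $G_l$. If any of them were tainted, then $M^{(n-1)}_{nn}$ would be tainted, contradicting (9). So every $G_l$ is regular, for every choice of $\omega$ and $r$.

We now prove by induction that each $G_l$ is subtraction-free. If this holds for $G_1,\dots,G_{l-1}$, then (8) gives $1/G_l=g/h$ with $g\in R$ and $h\in R_+$. We have just shown that $\operatorname{lc}_\omega(g)=h_\omega/\operatorname{lc}_\omega(G_l)$ is positive on $Z_\omega$. Lemma 5 completes the induction step.

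Back substitution,

$$\rho_n=1,\qquad \rho_l=G_l\sum_{j>l}M^{(l-1)}_{lj}\rho_j,$$

gives a subtraction-free solution of $M\rho=\rho$ on $Z$. After clearing denominators, $\rho_i\in R_+$ and $F$ divides $M\rho-\rho$. By Lemma 3 with $\omega=0$ and Handelman's theorem, $\pi/F$ has a multiple in $R_+$. Multiplying $\rho$ by that multiple, and then by a suitable positive integer, gives (7). ∎

**Remark 1.** Suppose that $\lambda(M(z))=p(z)$ for all $z>0$. Apply Theorem 6 to $z_0M$ and $z_0p$, where $z_0$ is a new variable. Setting $z_0=1/p$ and clearing denominators gives $M\rho=p\rho$ with $\rho_i\in R_+$. This fixed-rate case is due to Marcus and Tuncel [11]. In the general case, $p=1$ need not be solvable rationally for a variable, and $\pi$ may be reducible.

## V. Perfect Shaping Code Design

We return to the channel and source of Section II and assume that (7) holds.

We begin with a reduction. Let $\Gamma_P\subseteq\Gamma$ be generated by the $P(x)$. For a coset $c$ of $\Gamma_P$, let $\rho_{(i,c)}$ be the part of $\rho_i$ whose monomials lie in $c$. Form a graph on the pairs $(i,c)$ with $\rho_{(i,c)}\ne0$. An edge $e:i\to j$ lifts to $(i,c)\to(j,c/a(e))$ whenever both pairs are present.

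Equation (7) splits by cosets, so it holds on a closed irreducible component of this graph. Evaluating it at $\gamma$ shows that the component has Perron root 1. Its cycles have weight less than 1, so it is not a single cycle. A lifted path is determined by its first vertex and its projection. We may therefore replace $\mathcal H$ by this component. Then *the monomials of each $\rho_i$ lie in one coset of $\Gamma_P$, and all closed paths have weights in $\Gamma_P$.*

### A. The rewriting encoder

As in [8], we split each vertex according to the eigenvector. Write $\rho_i=\sum_{\alpha\in J_i}[m_\alpha]$, where the index sets $J_i$ are disjoint and $m_\alpha\in\Gamma$. Define

$$\Omega_i=J_i\times\mathcal X^\infty,\qquad \Omega_i'=\bigsqcup_{e:i\to j}\{e\}\times\Omega_j .$$

For a word $u$, the cylinder $(\alpha,u)\subseteq\Omega_i$ has *mass* $m_\alpha P(u)$. The cylinder $(e,\beta,u)\subseteq\Omega'_i$ has mass $a(e)m_\beta P(u)$.

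A *rewriting* $\Psi$ consists of bijections $\Omega_i\to\Omega_i'$, given by finitely many rules

$$(\alpha,u\xi)\mapsto(e,\beta,u'\xi),\qquad \xi\in\mathcal X^\infty,$$

each of which matches two cylinders of equal mass.

**Lemma 7.** *A rewriting exists. Every rewriting defines a lossless encoder for which $|\log_2a(Y_n)-\log_2P(X^n)|$ is bounded over all $n$ and all inputs.*

*Proof.* Fix $\delta>0$. Split every cylinder of mass at least $\delta$ by one more letter, until all masses are below $\delta$. This acts on sums of monomials as the linear map $\Lambda$ defined by

$$\Lambda[c]=[c]\quad(c<\delta),\qquad \Lambda[c]=\sum_x\Lambda[cP(x)]\quad(c\ge\delta).$$

We have $\Lambda([c]\pi)=0$ whenever $c\ge\delta$. For small $\delta$, equation (7) therefore gives $\Lambda(\rho_i)=\Lambda((M\rho)_i)$. The resulting partitions of $\Omega_i$ and $\Omega_i'$ have the same multiset of masses. Matching them gives a rewriting.

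Given any rewriting, let $L$ exceed the lengths of the words in its rules. The encoder states are the pairs $(\alpha,u)$ with $|u|<L$, and the initial state is any $(\alpha_0,\emptyset)$. The encoder appends each input letter to $u$. While the buffer holds at least $L$ letters, it applies the appropriate rule and emits the edge $e$.

Suppose that input $x^n$ leads from $(\alpha,u)$ to $(\beta,u')$ with output $y$. Conservation of mass gives

$$m_\alpha P(u)P(x^n)=a(y)\,m_\beta P(u').\tag{10}$$

This also holds at intermediate steps. It bounds from below the weight of the output caused by one letter, so the encoder applies only finitely many rules per letter. It also gives the stated bound.

Finally, undoing the bijections along $y$ maps $(\beta,u'\xi)$ to $(\alpha,ux^n\xi)$ for every $\xi$. So the two states and $y$ determine $x^n$. ∎

For a path $y:i\to j$, let $\psi_y:\Omega_j\to\Omega_i$ be this inverse map, and let $E_y$ be its image. Normalize the mass on each $\Omega_i$ to a probability measure. Then $\psi_y$ multiplies probabilities by $Q(y)\le1$.

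The output from state $(\alpha,u)$ on input $\xi$ begins with $y$ exactly when $(\alpha,u\xi)\in E_y$. Hence there is a constant $C$ such that, from every state,

$$\Pr[\text{the future output begins with }y]\le C\,Q(y).\tag{11}$$

### B. Forward decoding

The decoder implicit in Lemma 7 works backward from the last state. We now change the rewriting so that one output pattern allows forward decoding. The idea of such a marker is standard in finitary coding; see, for example, [15].

**Lemma 8.** *The rewriting can be chosen so that, for some $C,c>0$ and every word $x^n$, the following holds. Given $X^n=x^n$, the path $Y_{n+t}$ determines $x^n$ with probability at least $1-Ce^{-ct}$.*

Here "determines" means that every infinite input whose output begins with this path begins with $x^n$.

*Proof.* Start with any rewriting. Call a cylinder *small* if its probability is less than that of every cylinder $(\beta,u')$ on the right side of a rule. For each incoming edge $e$, a small cylinder lies inside one such rule cylinder. So $\psi_e$ maps it onto a small cylinder, and the same holds for every $\psi_y$.

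Repeatedly feed the encoder a word that contains all letters, until a state recurs. By (10), we obtain a closed path $y_0$ at some vertex $o$ with $a(y_0)=P(u_0)$, where $u_0$ contains every letter. Write $y_0$ as a concatenation of $s$ first-return loops at $o$. Let $\mathsf B$ be one of them, and let $\mathsf A$ be a different first-return loop. Put

$$y=\mathsf A^s\,\mathsf B\,y_0^N\,\mathsf B .$$

Fix a small cylinder $D=(\beta,u_D)\subseteq E_{\mathsf A^{s+1}}$ and a prefix-free family of words $u_\alpha$, $\alpha\in J_o$. Each ratio $a(y)m_\alpha/(m_\beta P(u_Du_\alpha))$ is a fixed element of $\Gamma_P$ times $P(u_0)^N$. For large $N$, it is therefore the probability of some word $u'_\alpha$. Define

$$\iota(\alpha,\xi)=(\beta,\,u_Du_\alpha u'_\alpha\xi).$$

This embeds $\Omega_o$ in $D$ and multiplies masses by $a(y)$, as $\psi_y$ does.

The images of $\iota$ and $\psi_y$ are disjoint subsets of $E_{\mathsf A^s}$. Let $\chi$ be the involution of $\Omega_o$ that exchanges $\iota(\zeta)$ with $\psi_y(\zeta)$ for every $\zeta$ and fixes all other points. Replace $\Psi$ on $\Omega_o$ by $\Psi\circ\chi$. After refining partitions, this is again a rewriting. Its inverse map along a first-return loop $\ell$ is $\psi'_\ell=\chi\circ\psi_\ell$.

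Every nonempty proper suffix $y'$ of $y$, read as a word in loops, has a loop other than $\mathsf A$ among its first $s$ loops. Hence $\chi$ fixes $E_{y'}$ pointwise. It follows that $\psi'_y=\chi\circ\psi_y=\iota$, and also that $\psi'_{\mathsf B}=\psi_{\mathsf B}$.

Let $y^*=\mathsf B^{N'}y$. The image of $\psi'_{y^*}$ lies in the cylinder $\psi_{\mathsf B^{N'}}(D)$. For large $N'$, this cylinder is small for the new rewriting.

Consequently, if the output of the new encoder begins with $y'y^*$, the input lies in a known cylinder of probability at most $Q(y')$. The decoder thus knows an input prefix $u$ with $P(u)\le C'a(y')$. If $y'$ extends $Y_n$ by a sufficiently large constant number of edges, Lemma 7 gives $P(u)\le P(x^n)$. Then $u$ extends $x^n$.

By (10), the number of edges produced by $t$ further letters grows at least linearly in $t$. Under $Q$, the probability of avoiding the fixed path $y^*$ decays exponentially in the number of edges. Now apply (11). ∎

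### C. Characterization theorem

**Theorem 9.** *For a channel and source as in Section II-A, the following are equivalent.*

1. *A perfect encoder exists.*
2. *The principal factor $F$ of $1-p$ divides $\det(I-M)$.*
3. *There is a lossless encoder that encodes every word $x^n$ at a cost within a constant of $-\log_2P(x^n)/S^\star$, and whose decoding delay has an exponential tail as in Lemma 8.*

*Proof.* Lemmas 1 and 2 show that statement 1 implies statement 2. Lemma 2, Theorem 6 and Lemmas 7 and 8 show that statement 2 implies statement 3. Taking expectations in statement 3 gives (1). ∎

**Remark 2.** The theorem also decides when the type-I bound of [1] is attained. For $S\ge0$, use the weights $a(e)=2^{-Sw(e)}/\lambda(S)$. Their matrix has Perron root 1, so the proofs apply unchanged, with (1) as the definition of perfect.

The chain $Q$ now has some average cost $W(S)$ and entropy rate $h=SW(S)+\log_2\lambda(S)$. An encoder with expansion factor $f=H(X)/h$ and total cost $fW(S)$ satisfies (1). Conversely, by (11), our encoder almost surely has the edge frequencies of $Q$. By Lemma 7, it then has expansion factor $f$ and average cost $W(S)$.

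**Remark 3.** We do not determine the least number of encoder states, or when the decoding delay can be bounded.

## VI. Channels That Admit Perfect Codes

### A. Rationally independent costs

**Theorem 10.** *If $\mathcal H$ has no two vertex-disjoint cycles, then $P(C)=a(C)$ is a probability distribution on its simple cycles, and this source has a perfect encoder. If $\mathcal H$ has two vertex-disjoint cycles and the edge costs are linearly independent over $\mathbb Q$, then no source has a perfect encoder.*

*Proof.* In the first case, the cycle expansion of the determinant is $\det(I-M)=1-\sum_C[a(C)]$. It vanishes at $\gamma$, so $P$ is a distribution. It equals $1-p$, so Theorem 9 applies.

In the second case, suppose that (2) holds, and let $C_1,C_2$ be disjoint simple cycles. The weights are multiplicatively independent. So the monomials $[a(e)]$ can be given arbitrary positive values, with $\log z$ depending linearly on their logarithms. Give them the value $s$ on $C_1$, the value $t$ on $C_2$, and the value $\varepsilon$ elsewhere. Then $p$ is a sum of monomials in $s,t,\varepsilon$ with real exponents, and $\lambda(M)\to\max(s,t)$ as $\varepsilon\to0$.

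For $s,t<1$ and small $\varepsilon$, condition (2) gives $p<1$. So no exponent of $\varepsilon$ is negative, and $p$ tends to a sum of monomials $p_0(s,t)$. By (2) and continuity, $p_0=1$ wherever $\max(s,t)=1$.

A positive sum of real powers of $t$ is constant on an interval only if all the exponents vanish. The same holds for $s$. Thus one term of $p$ is identically 1 on this family, which contradicts $p<1$. ∎

**Example 2.** Consider the channel that forbids repeating a symbol, with a cost for each ordered pair of distinct symbols. With three symbols, the graph has five simple cycles, and any two of them meet. For all admissible costs, a five-letter source has a perfect encoder, although no vertex lies on every cycle. With four symbols, there are disjoint cycles. For almost all costs, no source then has a perfect encoder.

### B. Integer costs

A *Perron number* is a real algebraic integer greater than 1 that exceeds the moduli of its other conjugates. Handelman [16] proved that a Perron number $\beta$ with no other positive conjugate satisfies an equation $\sum_l\beta^{-n_l}=1$ with finitely many positive integers $n_l$.

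**Theorem 11.** *Let all costs be integers, and put $\theta=2^{-S^\star}$. A source has a perfect encoder if and only if every $P(x)$ is a rational power of $\theta$. Such a source exists if and only if, for some rational $t>0$, the number $\theta^{-t}$ is a Perron number with no other positive conjugate.*

*Proof.* The condition on $P$ is necessary by Lemma 1. If it holds, then $\Gamma$ has rank one and $Z=\{\gamma\}$. The determinant vanishes at $\gamma$, so Theorem 9 applies.

Given such a source, write $P(x)=\beta^{-n_x}$, where $\beta=\theta^{-t}$ and the positive integers $n_x$ have greatest common divisor 1. Then $\beta$ is the Perron root of a primitive integer companion matrix, so it is a Perron number. It is also the only positive solution of $\sum_x\beta^{-n_x}=1$. The converse follows from [16]. ∎

This one-variable case is close to classical finite equivalence [8] and does not need the full strength of Theorem 6.

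**Example 3.** Take unit costs and the adjacency matrix $\begin{pmatrix}2&1\\2&2\end{pmatrix}$, so that $\theta^{-1}=2+\sqrt2$. For every $N$, the polynomial $x^{2N}-4x^N+2$ is irreducible by Eisenstein's criterion and has two positive roots. An equation $\sum_l x^{-n_l}=1$ cannot hold at both. Hence no source has a perfect encoder.

### C. Binary sources and $(d,k)$ constraints

The $(d,k)$ constraint requires between $d$ and $k$ zeros between successive ones. We use its standard graph with unit costs and write $\operatorname{cap}(d,k)$ for its capacity. We need two known facts.

First, each polynomial below is, up to sign, a product of cyclotomic polynomials and at most one other irreducible factor:

- $1-z^s-z^t$ with $0<s<t$ [17];
- $1-z^s-z^t+z^l$ with $0<s<t<l$ [18];
- $1-2z^s+z^{ls}$ with integers $s\ge1$ and $l\ge3$ [19].

Second, all equalities among $(d,k)$ capacities follow from $\operatorname{cap}(d,2d)=\operatorname{cap}(d+1,3d+1)$ and $\operatorname{cap}(d,2d+1)=\operatorname{cap}(d+1,\infty)$ [20].

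**Theorem 12.** *Let $0\le d<k\le\infty$. Some binary i.i.d. source has a perfect encoder for the $(d,k)$ constraint if and only if $k\in\{d+1,\,2d+1,\,\infty\}$ or $(d,k)=(2,4)$.*

*Proof.* By Theorem 11, we must decide when two rational powers of $\theta$ sum to 1. In the four listed cases, the exponent pairs $(d+1,d+2)$, $(1,d+2)$, $(1,d+1)$ and $(2,3)$ work, respectively.

Conversely, let $k<\infty$. Then $\theta$ is a root of

$$U(z)=1-z-z^{d+1}+z^{k+2}.$$

Suppose that $\theta^{1/n}$ is a root of $V(z)=1-z^s-z^t$, with integers $0<s\le t$. It is an algebraic integer, so $s<t$. Its minimal polynomial is the noncyclotomic part of both $U(z^n)$ and $V(z)$. Hence $\theta^{1/n}$ times any $n$-th root of unity is a root of $V$. By the triangle inequality, $n$ divides $s$ and $t$. We may therefore take $n=1$.

Now $U$ and $V$ differ only by cyclotomic factors. Writing $U^*$ and $V^*$ for the reversed polynomials, we get $UV^*=\pm U^*V$. That is,

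$$U(z)\,(1+z^{t-s}-z^t)=(1-z^{k+1-d}-z^{k+1}+z^{k+2})(1-z^s-z^t).$$

Comparing coefficients of $z$ shows that $s=1$ or $t=s+1$. So $\operatorname{cap}(d,k)$ equals $\operatorname{cap}(t-1,\infty)$ or $\operatorname{cap}(s-1,s)$. By [20], $(d,k)$ is on the list. ∎

The constructions of [5]–[7] thus already cover every $(d,k)$ constraint for which one biased binary source and a lossless finite-state encoder can reach capacity.
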